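# Robust Principal Component Analysis without the Convex Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Pursuit uses the nuclear norm as a surrogate for the rank, and it is consistent under errors that have no moments. We ask whether the rank-constrained least absolute deviation problem that it replaces is equally robust. It is not: its behavior is governed by the heaviest row or column of the error matrix. With strong factors and no bound on the entries, it is consistent if and only if $xP(|Z_{it}|>x)\to0$, and it then attains the Gaussian rate. A bound $\alpha$ on the entries restores consistency under every error distribution if and only if $\alpha=O(N)$. Cauchy errors are the critical case. There the estimator trades a random number of factors for outliers, and we find the limiting probability of success.

## 1 Introduction

Panels of asset returns, video frames and gene expression arrays are often summarized by a low-rank component, and they often contain very large errors. A common response is to fit the component by least absolute deviations (LAD). We consider the $N\times T$ model

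$$Y=L_0+Z,\tag{1}$$

where $L_0$ has rank $r$ and the entries of $Z$ are i.i.d. with median zero. Bai and Feng (2019) show that $L_0$ is consistently estimated by

$$\hat L\in\arg\min_L\ \|L\|_*+\lambda\|Y-L\|_1\quad\text{s.t. }\|L\|_\infty\le\alpha,\tag{2}$$

a bounded version of the Principal Component Pursuit (PCP) of Candès et al. (2011) and Chandrasekaran et al. (2011). They need no moments, and Cauchy errors are their leading example. In their account the $\ell_1$ loss supplies the robustness, as it does in LAD regression. The nuclear norm stands in for the rank, and the bound $\alpha$ is technical.

This account suggests that the problem behind the surrogate should be just as robust. That problem is

$$\tilde L\in\arg\min_L\ \|Y-L\|_1\quad\text{s.t. }\operatorname{rank}(L)\le r,\ \ \|L\|_\infty\le\alpha,\tag{3}$$

where $\alpha=\infty$ is allowed. We ask whether it is, given the true rank and an exact solver.

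The answer depends on two quantities. Let $\sigma$ be the smallest nonzero singular value of $L_0$, call a row or a column a *line*, and set

$$\nu=\sigma^2\wedge N\sigma,\qquad \Lambda(\alpha)=\max_{\text{lines}}\sum_{(i,t)\in\text{line}}|Z_{it}|\wedge\alpha .\tag{4}$$

Up to constants, $\nu$ is the loss saved by spending one unit of rank on the weakest factor, and $\Lambda(\alpha)$ is the loss saved by spending it on a line of errors. So $\tilde L$ should fail when $\Lambda(\alpha)$ is much larger than $\nu$. Our main result is that nothing else can go wrong: if $\Lambda(\alpha)=o_p(\nu)$, the mean squared error of $\tilde L$ is $O_p(1/N)$. This gives necessary and sufficient conditions on the tails and on $\alpha$.

Cauchy errors lie exactly on the boundary, and for them we obtain a limit theorem. In the rank-one Cauchy design simulated by Bai and Feng, the solution of (3) with $\alpha=\infty$ finds the factor with limiting probability about $0.05$. Suitably tuned PCP with $\alpha=\infty$ finds it with limiting probability one. The nuclear norm is therefore part of the reason PCP is robust.

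The closest earlier work is Chen, Dolado and Gonzalo (2021). Their quantile factor estimator at the median is (3) with factors and loadings confined to fixed compact sets. They obtain the rate $1/N$ for strong factors without moments, and they allow non-identically distributed errors. Ando and Bai (2020) also use a compact parameter space. For i.i.d. errors, we determine when the bound can be dropped and how fast it may otherwise grow, and we allow weak factors. Among convex estimators, d'Orsi et al. (2021) treat the Huber loss with a bound on the entries. Feng (2019) treats the check loss and removes the bound under further conditions.

Problem (3) with $\alpha=\infty$ is known in computer science as $\ell_1$ low-rank approximation. It is NP-hard (Gillis and Vavasis, 2018) and has an approximation scheme for fixed rank (Ban et al., 2019). Song, Woodruff and Zhong (2019) show that column selection nearly attains the cost $\|Z\|_1$ under $1+\gamma$ moments, and that it does not under Cauchy errors. These results concern the objective value, whereas ours concern the minimizer. The sensitivity of $\ell_1$ factor fits to leverage points is known in robust statistics (Croux et al., 2003). For ordinary principal components, the dominance of the largest entries under fat tails goes back to Soshnikov (2004) and Auffinger, Ben Arous and Péché (2009). We are not aware of an earlier characterization of consistency for (3), or of a limit theory at its boundary.

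Section 2 introduces our main tool, a covering of level sets by staircases. Section 3 turns it into a uniform bound on the loss. Section 4 gives two properties of the rank constraint, and Section 5 contains the main results. Section 6 evaluates the Cauchy limit in examples, and Section 7 concludes. Three proofs are deferred to the Appendix.

### Notation

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator (or Euclidean) norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. $A^*$ is the transpose of $A$, and $\mathcal P_\Omega A$ keeps the entries of $A$ in a set of cells $\Omega$. Limits are taken as $N\to\infty$ through all integers, with $T=T_N\asymp N$ and $r\ge1$ fixed. "With probability approaching one" is abbreviated w.p.a.1. Constants $c,C$ do not depend on $N$. The results hold for any choice of minimizer. An estimator is called *consistent* if its Frobenius error is $o_p(\sigma)$. For strong factors, meaning $\sigma\asymp N$, this says that its mean squared error vanishes.

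## 2 A Staircase Device

**Assumption 1.** The $Z_{it}$ are i.i.d. from a fixed distribution $F$ with median zero. Near zero, $F$ has a continuous positive density.

Let $\bar F(x)=P(|Z_{it}|>x)$. For a perturbation $H$ of $L_0$, define

$$\ell(H)=\|Z-H\|_1-\|Z\|_1,\qquad Q(H)=\sum_{i,t}\phi(H_{it}),\qquad \phi(h)=\int_0^h(2F(s)-1)\,ds .$$

Then $Q(H)=\mathbb E\,\ell(H)$ for fixed $H$. The function $\phi$ is convex and 1-Lipschitz, and $\phi(h)/|h|\to1$ as $|h|\to\infty$. Put $\psi(h)=h^2\wedge|h|$, and let $\Psi$ denote the sum of $\psi$ over the entries of a matrix or vector. Assumption 1 gives $c\Psi\le Q\le C\Psi$.

A large entry of $H$ lowers the loss only where it meets a large error. We therefore compare the sets

$$W_s(H)=\{(i,t):|H_{it}|>s\},\qquad \Omega_s=\{(i,t):|Z_{it}|>s\}.$$

The Bernoulli device of Bai and Feng splits the errors at a single level near the median. Here we need all high levels $s$ at once.

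Call a set of cells a *staircase* if its row sections are totally ordered by inclusion. Let $m(\mathcal D)$ be the number of lines that meet a set $\mathcal D$.

**Lemma 1.** *Let $\operatorname{rank}(H)\le k$, where $k\ge1$.*

*a) For each $s>0$, $W_s(H)$ is contained in a staircase $\mathcal D$ with $m(\mathcal D)=m(W_s(H))$ and $|\mathcal D|\le2k|W_{s/k}(H)|$.*

*b) For each $\eta\in(0,1)$, setting at most $4k^3/\eta$ lines of $H$ to zero gives a matrix $H'$ with*
$$\int_1^\infty m(W_s(H'))\,ds\le2\eta\Psi(H).$$

*Proof.* We start with a counting bound. Suppose each column $t$ in a set $\mathcal T$ has a row $i(t)$ such that $H_{i(t)t}\ne0$ and at most $d$ entries of that row have absolute value at least $|H_{i(t)t}|/k$. We claim that

$$|\mathcal T|\le2kd.\tag{5}$$

Join distinct $t,t'\in\mathcal T$ if $|H_{i(t)t'}|\ge|H_{i(t)t}|/k$, or if this holds with $t$ and $t'$ exchanged. The graph has average degree at most $2(d-1)$. By Turán's theorem it has an independent set of size at least $|\mathcal T|/(2d-1)$. If $t_0,\dots,t_k$ were independent, the matrix $(H_{i(t_j)t_l})_{j,l}$ would be strictly diagonally dominant and so have rank $k+1$. This is impossible, and (5) follows.

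For a), let $A$ and $B$ be the sets of rows and columns meeting $W_s(H)$. Put $d_i=|\{t:|H_{it}|>s/k\}|$, and for $t\in B$ put $d'_t=\min\{d_i:(i,t)\in W_s(H)\}$. Then

$$\mathcal D=\{(i,t)\in A\times B:d'_t\le d_i\}$$

is a staircase that contains $W_s(H)$ and meets the same lines. By (5), at most $2kd_i$ columns have $d'_t\le d_i$. Summing over $i$ gives the bound on $|\mathcal D|$.

For b), call column $t$ bad if $\psi(H_{it})>\eta\Psi(H_{i\cdot})$ for some $i$. Since $\psi(h/k)\ge\psi(h)/k^2$, such a row has at most $k^2/\eta$ entries of absolute value at least $|H_{it}|/k$. By (5) there are at most $2k^3/\eta$ bad columns. Define bad rows symmetrically, and set all bad lines to zero. The integral is then at most

$$\sum_i\max_t\psi(H'_{it})+\sum_t\max_i\psi(H'_{it})\le2\eta\Psi(H).\qquad\square$$

The next lemma says that no staircase contains many large errors. Its proof is in the Appendix.

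**Lemma 2.** *Under Assumption 1, for each $\eta\in(0,1)$ there is $K$ such that w.p.a.1, for all $s\ge K$ and all staircases $\mathcal D$,*

$$|\mathcal D\cap\Omega_s|\le\eta|\mathcal D|+m(\mathcal D)+2\Big(\frac1N+\frac1T\Big)|\Omega_s|+3\cdot\mathbb 1(\Omega_s\ne\emptyset).$$

*Remark 1.* Bounding rank through diagonal dominance is a classical technique; see Alon (2009). Lemma 1 b) is related to the sensitivity bounds used in sampling algorithms (Langberg and Schulman, 2010). The benefit of staircases is that Lemma 2 loses no factor of $\log N$. Such a factor would blur the thresholds in Section 5.

## 3 A Uniform Bound

Let $Z^{[a]}$ be $Z$ with its entries clipped to $[-a,a]$, and put $\ell_a(H)=\|Z^{[a]}-H\|_1-\|Z^{[a]}\|_1$. We use the following form of the identity of Knight (1998):

$$|z-h|-|z|=|h|-2(|h|\wedge|z|)\,\mathbb 1(hz>0).\tag{6}$$

Let $n_s(H)$ count the cells where $H_{it}$ and $Z_{it}$ are both above $s$ or both below $-s$. By (6),

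$$\ell_a(H)=\|H\|_1-2\int_0^an_s(H)\,ds,\qquad Q(H)=\|H\|_1-2\int_0^\infty\mathbb E\,n_s(H)\,ds,\tag{7}$$

where the expectation treats $H$ as fixed. In particular $\ell(H)\le\ell_a(H)$, with equality when $\|H\|_\infty\le a$.

**Lemma 3.** *Under Assumption 1, fix $k\ge1$ and $\varepsilon>0$. There are constants $K\ge1$ and $C$, and a random variable $R=O_p(N\log^2N)$, such that w.p.a.1,*

$$|\ell_a(H)-Q(H)|\le\varepsilon Q(H)+C\Lambda(a)+R$$

*for all $a\in[K,\infty]$ and all $H$ of rank at most $k$.*

*Proof.* Fix $\eta\in(0,1)$. Take $K$ from Lemma 2, enlarged so that $K\ge k$ and $\bar F(K)\le\eta$. By (7),

$$\tfrac12|\ell_a(H)-Q(H)|\le\int_0^K|n_s-\mathbb En_s|\,ds+\int_K^an_s\,ds+\int_K^\infty\mathbb En_s\,ds .$$

We bound the three terms using $\int_0^\infty(s\wedge1)|W_s(H)|\,ds\le\Psi(H)$.

The third term is at most $\bar F(K)\int_K^\infty|W_s(H)|\,ds\le\eta\Psi(H)$.

For the second term, take $H'$ from Lemma 1 b). It also has rank at most $k$. The deleted lines contribute at most $(4k^3/\eta)\Lambda(a)$. Applying Lemma 1 a) to $H'$ and then Lemma 2, the other cells contribute at most

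$$\int_K^a\Big\{2k\eta|W_{s/k}(H')|+m(W_s(H'))+2\Big(\frac1N+\frac1T\Big)|\Omega_s|+3\cdot\mathbb 1(\Omega_s\ne\emptyset)\Big\}ds .$$

We have $\int_0^a|\Omega_s|\,ds\le(N\wedge T)\Lambda(a)$ and $\int_0^a\mathbb 1(\Omega_s\ne\emptyset)\,ds\le\Lambda(a)$. So the display is at most $(2k^2+2)\eta\Psi(H)+7\Lambda(a)$.

For the first term, let $\mathcal W$ be the family of sets $\{(i,t):H_{it}>s\}$ with $s>0$ and $\operatorname{rank}(H)\le k$. By rescaling $H$, we may take $s=1$ with no entry equal to $1$. Each set is then given by a strict sign pattern of the $NT$ quadratics $x_i^*y_t-1$, where $x_i,y_t\in\mathbb R^k$. By Warren (1968), $n$ polynomials of degree at most $d$ in $l\le n$ variables have at most $(4edn/l)^l$ strict sign patterns. Hence $\log|\mathcal W|\le CN\log N$. Define

$$\xi_s^\pm=\max_{W\in\mathcal W}\Big\{\Big|\sum_{(i,t)\in W}\big[\mathbb 1(\pm Z_{it}>s)-P(\pm Z_{it}>s)\big]\Big|-\eta(s\wedge1)|W|\Big\}\ge0 .$$

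Hoeffding's lemma with $\theta=8\eta(s\wedge1)$ gives $\mathbb E\exp(\theta\xi_s^\pm)\le2|\mathcal W|$, so $\mathbb E\xi_s^\pm\le CN\log N/(s\wedge1)$. For $s\le1/N$ we use $|n_s-\mathbb En_s|\le NT$ instead. The first term is therefore at most $\eta\Psi(H)+R/2$, where

$$R=2T+2\int_{1/N}^K(\xi_s^++\xi_s^-)\,ds,\qquad\mathbb ER\le CN\log^2N .$$

Since $\Psi\le CQ$, choosing $\eta$ small completes the proof. $\square$

## 4 Geometry of the Rank Constraint

Let $L_0=U\Sigma V^*$ be a singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r=\sigma$. We treat $L_0$ as deterministic. A random $L_0$ independent of $Z$ is covered by conditioning.

**Assumption 2.**
a) $\|Ux\|_1\ge c\sqrt N\|x\|$ and $\|Vx\|_1\ge c\sqrt T\|x\|$ for all $x\in\mathbb R^r$.
b) $\sigma/(\sqrt N\log N)\to\infty$ and $\log\sigma=O(\log N)$.

Part a) follows from the usual incoherence condition with bounded coherence, because $\|x\|^2\le\|Ux\|_1\|Ux\|_\infty$. By the law of large numbers, it also holds for i.i.d. factors and loadings with finite nonsingular second moment matrices. Part b) allows weak factors and implies $N\log^2N=o(\nu)$. The condition number of $L_0$ is unrestricted.

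The first lemma shows that the tails play no role near $L_0$. Its proof is in the Appendix.

**Lemma 4.** *Let Assumptions 1 and 2 hold.*

*a) There is $c>0$ such that $Q(H)\le c\nu$ implies $\operatorname{rank}(L_0+H)\ge r$.*

*b) Let $H$ be random, with $\operatorname{rank}(L_0+H)\le r$, $\ell(H)\le0$ and $Q(H)=o_p(\nu)$. Then $Q(H)$, $\ell(H)$ and $\|H\|_F^2$ are all $O_p(N)$.*

The second lemma concerns isolated outliers. A low-rank matrix can reach an outlier while keeping all its factors, by inflating the row and the column through it. The lemma shows that such a compromise never pays.

**Lemma 5.** *Let $S$ be supported on a set $\Omega$ that has at most one cell in each line, and let $\mathcal C$ be the union of the lines meeting $\Omega$. Let*

$$\mathcal G(L)=\sum_{(i,t)\in\mathcal C}|L_{it}-S_{it}|+\sum_{(i,t)\notin\mathcal C}g_{it}(L_{it}),$$

*where each $g_{it}$ is 1-Lipschitz. For every $L$ there are a set $\mathcal A\subseteq\Omega$ and a matrix $B$ vanishing on $\mathcal C$, with $\operatorname{rank}(B)\le\operatorname{rank}(L)-|\mathcal A|$, such that $L^\circ=\mathcal P_{\mathcal A}S+B$ satisfies*

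$$\mathcal G(L)\ge\mathcal G(L^\circ)+\tfrac13\|L-L^\circ\|_1 .$$

*Proof.* Move a cell of $\Omega$ to position $(1,1)$, and write

$$L=\begin{pmatrix}x&v^*\\u&L'\end{pmatrix},\qquad w=\|u\|_1+\|v\|_1 .$$

If $w\ge2|x|$, replace $L$ by $\operatorname{diag}(0,L')$. This moves $L$ by $w+|x|\le3w/2$ in $\ell_1$ norm. It lowers $\mathcal G$ by at least $w-|x|\ge w/2$.

If $w<2|x|$, put the cell in $\mathcal A$ and replace $L$ by $\operatorname{diag}(S_{11},L'-uv^*/x)$. The lower block is a Schur complement and has rank $\operatorname{rank}(L)-1$. Also $\|uv^*/x\|_1\le w^2/(4|x|)\le w/2$. So $L$ moves by at most $|x-S_{11}|+3w/2$, and $\mathcal G$ falls by at least $|x-S_{11}|+w/2$.

In both cases the decrease is at least one third of the distance moved. Repeat within the lower block for the remaining cells of $\Omega$, and apply the triangle inequality. $\square$

## 5 Main Results

Let $u_r$ and $v_r$ be the last columns of $U$ and $V$. Throughout, $\alpha$ is deterministic, possibly infinite, and satisfies

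$$\alpha\ge2\max\{1,\ \|L_0\|_\infty,\ \|L_0-\sigma u_rv_r^*\|_\infty\}.\tag{8}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*a) If $\Lambda(\alpha)=o_p(\nu)$, then*
$$\frac1{NT}\|\tilde L-L_0\|_F^2=O_p\Big(\frac1N\Big).\tag{9}$$

*b) There is a constant $C_0$ such that, if $\limsup P(\Lambda(\alpha)>C_0\nu)>0$, then $\tilde L$ is not consistent.*

*Proof.* Let $H=\tilde L-L_0$. Then $\operatorname{rank}(H)\le2r$, $\|H\|_\infty\le2\alpha$ and $\ell(H)\le0$. Apply Lemma 3 with $\varepsilon=1/2$ and $a=2K\alpha$. Since $\ell_a(H)=\ell(H)$ and $\Lambda(a)\le2K\Lambda(\alpha)$, we get w.p.a.1

$$Q(H)\le C\Lambda(\alpha)+2R.\tag{10}$$

Under the hypothesis of a) the right side is $o_p(\nu)$, and Lemma 4 b) gives (9).

For b), let $H^\circ=-\sigma u_rv_r^*$. Then $Q(H^\circ)\le C(\|H^\circ\|_F^2\wedge\|H^\circ\|_1)\le C_1\nu$. Let $\zeta_i$ be the centered contribution of row $i$ to $\ell(H^\circ)$. The $\zeta_i$ are independent and $\sum_i\mathbb E\zeta_i^2\le\sigma^2$. Hence $\max_i|\sum_{j\ne i}\zeta_j|=O_p(\sigma)=o_p(\nu)$, and the same holds for columns.

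Take a line attaining $\Lambda(\alpha)$. Replace that line of $L_0+H^\circ$ by the same line of $L_0+Z^{[\alpha/2]}$. The result has rank at most $r$ and is feasible by (8). Comparing $\tilde L$ with it gives

$$\ell(H)\le C_1\nu-\Lambda(\alpha)/2+o_p(\nu).$$

If $\tilde L$ is consistent, then $Q(H)\le C(\|H\|_F^2\wedge N\|H\|_F)=o_p(\nu)$. Lemma 4 b) then gives $\ell(H)=O_p(N)=o_p(\nu)$. Hence $\Lambda(\alpha)\le(2C_1+1)\nu$ w.p.a.1, which proves b). $\square$

The rate in (9) is that of ordinary principal components under Gaussian errors. We next express the criterion in terms of $F$ and $\alpha$.

**Theorem 2.** *Let Assumption 2 hold.*

*a) Let Assumption 1 hold, $\alpha=\infty$ and $\sigma\asymp N^\beta$ with $\beta>1/2$. Put $\kappa=\max\{1/\beta,\ 2/(1+\beta)\}$. Then $\tilde L$ is consistent if and only if*
$$x^\kappa\bar F(x)\to0\quad\text{as }x\to\infty.$$

*b) $\tilde L$ is consistent under every distribution satisfying Assumption 1 if and only if $\alpha=O(\nu/N)$.*

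*In each part, the stated condition implies (9). For strong factors the two conditions are $x\bar F(x)\to0$ and $\alpha=O(N)$.*

*Proof.* Let $X=|Z_{11}|\wedge a$ with $a<\infty$. Each line sum in $\Lambda(a)$ has mean at most $(N\vee T)\mathbb EX$. The variances of all line sums add up to at most $2NT\,\mathbb EX^2$. Hence

$$\mathbb E\Lambda(a)\le CN\big(\mathbb E(|Z_{11}|\wedge a)^2\big)^{1/2}.\tag{11}$$

For a), note that $\nu\asymp N^{2/\kappa}$ and $\kappa<2$. Suppose $x^\kappa\bar F(x)\to0$. Then $NT\bar F(\nu)\to0$, so $\Lambda(\infty)=\Lambda(\nu)$ w.p.a.1. Also

$$\mathbb E(|Z_{11}|\wedge\nu)^2=\int_0^\nu2x\bar F(x)\,dx=o(\nu^{2-\kappa})=o(\nu^2/N^2).$$

By (11), $\Lambda(\nu)=o_p(\nu)$, and Theorem 1 a) applies.

Conversely, suppose $x_j^\kappa\bar F(x_j)\ge c$ along a sequence $x_j\to\infty$. Let $N_j$ be the largest $N$ with $C_0\nu\le x_j$. Then $x_j\asymp N_j^{2/\kappa}$, so $NT\bar F(C_0\nu)\ge c'>0$ at $N=N_j$. There $P(\Lambda(\infty)>C_0\nu)\ge1-e^{-c'}$, and Theorem 1 b) applies.

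For b), fix $K$. By Hoeffding's inequality and a union bound, the fraction of any line that lies in $\Omega_K$ is at most $\bar F(K)+o_p(1)$, uniformly over lines. Thus

$$\Lambda(\alpha)\le(N\vee T)\{K+\alpha(\bar F(K)+o_p(1))\}.$$

If $\alpha=O(\nu/N)$, letting $N\to\infty$ and then $K\to\infty$ gives $\Lambda(\alpha)=o_p(\nu)$.

Otherwise there are $N_j\ge2^j$ at which $\alpha\ge a_j:=4^j\nu/N$. Let $F$ be the mixture, with weights $2^{-j}$ for $j\ge1$, of centered Cauchy distributions with scales $a_j$. It satisfies Assumption 1, and $\bar F(a_j)\ge2^{-j-1}$. Along $N_j$ we have $|\Omega_{a_j}|\ge2^{-j-2}NT$ w.p.a.1. Then $\Lambda(\alpha)\ge a_j|\Omega_{a_j}|/N\ge c2^j\nu$, and Theorem 1 b) applies. $\square$

For strong factors, the condition in part a) is Feller's condition for the weak law of large numbers. So the unbounded LAD fit has the same tail requirement as a sample mean. Cauchy errors just fail it, and we now describe what happens to them.

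Let $z_1\ge z_2\ge\cdots$ be the ordered values of $|Z_{it}|$, with ties broken at random. Let $S_j$ keep the corresponding $j$ largest entries of $Z$, with $S_0=0$. For $0\le j\le r$, the cost of giving up $j$ factors is

$$q_j=\min\{Q(B-L_0):\operatorname{rank}(B)\le r-j\}.$$

Let $J$ be the smallest maximizer of $\|S_j\|_1-q_j$ over $0\le j\le r$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha=\infty$, $\sigma_1\asymp\sigma\asymp N$ and $x\bar F(x)\to b\in(0,\infty)$.*

*a) There is a random matrix $B$, of rank at most $r-J$ w.p.a.1, such that*
$$\|\tilde L-S_J-B\|_1=o_p(NT),\qquad Q(B-L_0)=q_J+o_p(NT).$$

*b) On $\{J=0\}$ the mean squared error of $\tilde L$ is $O_p(1/N)$. On $\{J\ge1\}$ it is at least $cNT$, outside an event of vanishing probability.*

*c) $P(J=0)$ stays bounded away from $0$ and $1$, and*
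$$P(J=0)=P\Big(\sum_{l\le j}\frac b{\Gamma_l}\le\frac{q_j}{NT}\ \text{ for }j=1,\dots,r\Big)+o(1).$$
*For $r=1$ this equals $\exp\{-bNT/Q(-L_0)\}+o(1)$.*

*Proof.* Lemma 4 a) gives $cN^2\le q_1\le\dots\le q_r\le\|L_0\|_1\le CN^2$. The tail condition gives the classical limit (LePage, Woodroofe and Zinn, 1981)

$$\frac{(z_1,\dots,z_{r+1})}{NT}\ \Rightarrow\ \Big(\frac b{\Gamma_1},\dots,\frac b{\Gamma_{r+1}}\Big).\tag{12}$$

The limit has a density. Part c) follows by passing to subsequences along which each $q_j/(NT)$ converges.

For a), put $a=N^{7/4}$, $\Omega=\Omega_a$ and $S=\mathcal P_\Omega Z$. Let $\mathcal C$ be the union of the lines meeting $\Omega$. We have $|\Omega|=O_p(N^{1/4})$, so

$$|\mathcal C|=o_p(N^2),\qquad\|\mathcal P_{\mathcal C}L_0\|_1\le|\mathcal C|^{1/2}\|L_0\|_F=o_p(N^2).\tag{13}$$

The expected number of pairs in $\Omega$ that share a line is $O(N^3/a^2)=o(1)$. We work on the event that there are none. By (11), $\Lambda(a)=o_p(N^2)$, and hence $\Lambda(\infty)\le\Lambda(a)+z_1=O_p(N^2)$. By (10), $H=\tilde L-L_0$ satisfies $Q(H)=O_p(N^2)$. Since $\varepsilon$ in Lemma 3 is arbitrary,

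$$\ell_a(H')=Q(H')+o_p(N^2)\tag{14}$$

for any $H'$ of rank at most $2r$ with $Q(H')=O_p(N^2)$.

*Upper bound.* Let the deterministic matrix $L_0+H_j$ attain $q_j$. By (14), $\ell(H_j)\le\ell_a(H_j)=q_j+o_p(N^2)$. Change $L_0+H_j$ to agree with $Y$ at the $j$ largest errors. The rank is then at most $r$. These cells are uniformly located and $\|H_j\|_1\le NT+\Psi(H_j)=O(N^2)$, so the entries of $H_j$ there are $O_p(1)$. The change therefore lowers the loss by $\|S_j\|_1+O_p(1)$, and

$$\ell(H)\le q_J-\|S_J\|_1+o_p(N^2).\tag{15}$$

*Lower bound.* By (6),

$$\ell(H)\ge\ell_a(H)-2\sum_{\Omega}(|H_{it}|\wedge|Z_{it}|)\mathbb 1(H_{it}Z_{it}>0)
=\ell_a(H)+\sum_{\mathcal C}\big(|H_{it}-S_{it}|-|H_{it}|\big)-\|S\|_1 .$$

For each $\varepsilon>0$ we have $0\le|h|-\phi(h)\le\varepsilon\phi(h)+C_\varepsilon$. By (13), it follows that $\sum_{\mathcal C}(|H_{it}|-\phi(H_{it}))=o_p(N^2)$. Define $\mathcal G$ as in Lemma 5 with $g_{it}(x)=\phi(x-L_{0,it})$. Then (13) and (14) give

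$$\ell(H)\ge\mathcal G(\tilde L)-\|S\|_1-o_p(N^2).\tag{16}$$

*Comparison.* Apply Lemma 5 to $\tilde L$, and put $j=|\mathcal A|\le r$. By (13),

$$\mathcal G(L^\circ)-\|S\|_1=Q(B-L_0)-\|\mathcal P_{\mathcal A}Z\|_1+o_p(N^2).$$

Combining this with (15) and (16),

$$\begin{aligned}&\big[Q(B-L_0)-q_j\big]+\big[\|S_j\|_1-\|\mathcal P_{\mathcal A}Z\|_1\big]\\&\quad+\big[(\|S_J\|_1-q_J)-(\|S_j\|_1-q_j)\big]+\tfrac13\|\tilde L-L^\circ\|_1\le o_p(N^2).\end{aligned}$$

All four terms are nonnegative, so each is $o_p(N^2)$.

Consider the gaps $z_l-z_{l+1}$ for $l\le r$, and the pairwise distances between the numbers $\|S_l\|_1-q_l$. Because the limit in (12) has a density, these are bounded away from zero in probability after division by $NT$. The third term then forces $j=J$ w.p.a.1, and the second forces $\mathcal P_{\mathcal A}Z=S_J$. This proves a).

For b), on $\{J=0\}$ we have $Q(H)\le Q(B-L_0)+\|\tilde L-B\|_1=o_p(N^2)$. Apply Lemma 4 b) to $H\mathbb 1(J=0)$. On $\{J\ge1\}$ we have $z_1\ge q_1/r\ge cN^2$. At the cell of the largest error, $B$ vanishes and $L_0$ is $O(N)$. By a), the entry of $H$ there has absolute value $z_1+o_p(N^2)$, so $\|H\|_F\ge cN^2$. $\square$

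Thus $\tilde L$ gives up $J$ factors to reproduce the $J$ largest errors, and it uses the remaining rank optimally. To complete the comparison, we record that the convex estimator needs neither a bound nor a tail condition. The proof is a standard localization argument and is in the Appendix.

**Theorem 4.** *Let Assumptions 1 and 2 a) hold, and let $\|UV^*\|_\infty=o(N^{-1/2})$. If $\alpha=\infty$ and $\lambda=1/(M\sqrt N)$ for a sufficiently large constant $M$, then $\frac1{NT}\|\hat L-L_0\|_F^2=O_p(1/N)$.*

*Remark 2.* The failures above concern the global minimizer. Take $N\ll h\ll\nu$, and minimize $\ell(H)$ subject to $\operatorname{rank}(L_0+H)\le r$ and $Q(H)\le h$. By Lemma 4 b), the second constraint is slack w.p.a.1. So under every distribution in Assumption 1, problem (3) with $\alpha=\infty$ has a local minimizer satisfying (9). Good simulation results for iterative LAD algorithms, as in Chen et al. (2021), do not conflict with Theorem 3.

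*Remark 3.* Overstating the rank makes matters worse. Replace $r$ in (3) by a fixed $k>r$, with $\alpha=\infty$ and $\bar F(x)\asymp x^{-\gamma}$ for some $\gamma\in(0,2)$. Fitting $L_0$ and the largest error shows that $-\ell(H)\ge z_1$, which is of order $N^{2/\gamma}$. Take $N\ll a\ll N^{2/\gamma}$. If $\|H\|_\infty\le a$, then Lemma 3 and (11) give $-\ell(H)\le C\Lambda(a)+R=o_p(N^{2/\gamma})$. So $\|H\|_\infty>a$ w.p.a.1, and the mean squared error diverges however strong the factors are.

*Remark 4.* Concave surrogates also lose the property in Theorem 4. Suppose $L$ minimizes $\|Y-L\|_1+\sum_j\rho_N(\sigma_j(L))$, where $\rho_N$ is deterministic, concave and nondecreasing with $\rho_N(0)=0$. This penalty is subadditive in $L$ (Rotfel'd, 1969). Moving one residual $x$ into $L$ therefore shows that $|x|\le\rho_N(|x|)$. Suppose $\rho_N(x)/x\to0$ as $x\to\infty$, as for the SCAD, MCP and Schatten-$p$ penalties with $p<1$. Then all residuals are bounded by a deterministic $x_N$, and $\|L-L_0\|_F\ge z_1-x_N$. The estimator is inconsistent under any distribution with $NT\bar F(x_N+\sigma)\to\infty$, and a Cauchy scale mixture provides one.

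## 6 Numerical Illustration

The probabilities in this section are evaluated from Theorem 3; they are not Monte Carlo estimates. For standard Cauchy errors, $b=2/\pi$ and $\phi=(2/\pi)g$, where

$$g(h)=h\arctan h-\tfrac12\log(1+h^2)=\int_0^\infty e^{-x}\,\frac{1-\cos hx}{x^2}\,dx .$$

With one strong factor, $\tilde L$ succeeds with limiting probability $e^{-1/\bar g}$, where $\bar g$ is the limiting average of $g(L_{0,it})$. Otherwise it is within $o_p(NT)$, in $\ell_1$ norm, of a matrix with a single nonzero entry.

In the rank-one design of Bai and Feng, the factors and loadings are independent standard normal variables. Their product has characteristic function $(1+x^2)^{-1/2}$, so

$$\bar g=\int_0^\infty e^{-x}\,\frac{1-(1+x^2)^{-1/2}}{x^2}\,dx\approx0.34 .$$

**Table 1.** Limiting probability that $\tilde L$ recovers the factor under standard Cauchy errors

| Entries of $L_0$ | $\bar g$ | Probability |
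|---|---|---|
| Products of standard normals | 0.34 | 0.05 |
| All equal to 1 | 0.44 | 0.10 |
| All equal to 2 | 1.41 | 0.49 |
| All equal to 10 | 12.40 | 0.92 |

By Theorem 4, the corresponding probability for $\hat L$ is one in every row.

## 7 Conclusion

The $\ell_1$ loss alone does not free low-rank estimation from tail conditions. Under a rank constraint, the weakest factor competes for one unit of rank with the heaviest line of errors, and this competition decides consistency. With strong factors, robustness to arbitrary tails is restored by a bound of order at most $N$ on the entries, or by the nuclear norm.

We have assumed a fixed rank, comparable $N$ and $T$, and identically distributed errors. Growing rank and heterogeneous errors remain open.

## Appendix

### Proof of Lemma 2

Order the cells by decreasing $|Z_{it}|$, breaking ties at random. The set $\Omega^{(j)}$ of the first $j$ cells is uniform among sets of size $j$. Put $p=j/(NT)$ and $p_0=8^{-1/\eta}$, and choose $K$ with $\bar F(K)<p_0$. Then w.p.a.1, every nonempty $\Omega_s$ with $s\ge K$ equals some $\Omega^{(j)}$ with $p\le p_0$. Fix such a $j$.

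For a fixed set $\mathcal D$ of $w$ cells, let $X=|\mathcal D\cap\Omega^{(j)}|$. Since $\mathbb E\binom Xl\le\binom wlp^l$,

$$\mathbb E\,p^{-X}=\sum_l(p^{-1}-1)^l\,\mathbb E\binom Xl\le2^w .$$

A staircase is determined by its row and column sums. Indeed, if a row contains $t$ but not $t'$, then every row containing $t'$ also contains $t$, so column $t$ has the strictly larger sum. A row with sum $l$ therefore consists of the $l$ columns with the largest sums. All line sums together add up to $2|\mathcal D|$, so

$$\sum_{\text{staircases }\mathcal D}p^{m(\mathcal D)}4^{-|\mathcal D|}\le\Big(1+p\sum_{l\ge1}2^{-l}\Big)^{N+T}\le e^x,\qquad x:=p(N+T).$$

Let $\xi=\max_{\mathcal D}\{|\mathcal D\cap\Omega^{(j)}|-\eta|\mathcal D|-m(\mathcal D)\}$. Since $p^\eta\le1/8$, the last two displays give $\mathbb E\,p^{-\xi}\le e^x$. By Markov's inequality and $p\le1/e$,

$$P(\xi>2x+3)\le e^xp^{2x+3}\le\frac{x^3e^{-x}}{(N+T)^3}\le CN^{-3}.$$

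Finally $x=j(1/N+1/T)$, and a union bound over $j\le NT$ completes the proof. $\square$

### Proof of Lemma 4

By Assumption 2 a), each functional $Ux\mapsto x_j$ has norm at most $C/\sqrt N$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives an $N\times r$ matrix $\bar U$ with $\bar U^*U=I$ and $\|\bar U\|_\infty\le C/\sqrt N$. Define $\bar V$ likewise. The projections $\Pi_U=U\bar U^*$ and $\Pi_V=V\bar V^*$ have bounded operator norms on both $\ell_1$ and $\ell_2$. Put

$$\Pi H=H-(I-\Pi_U)H(I-\Pi_V)^* .$$

Then $\|\Pi H\|_F\le C\|H\|_F$ and $\|\Pi(e_ie_t^*)\|_F\le C/\sqrt N$.

If $Q(H)\le h$, split $H=H_1+H_2$ according to whether $|H_{it}|\le1$. Then $\|H_1\|_F^2+\|H_2\|_1\le Ch$, and so

$$\|\Pi H\|_F\le C(\sqrt h+h/\sqrt N),\qquad\|\bar U^*H\bar V\|\le C(\sqrt h+h/N).\tag{A1}$$

**Proof of a).** If $h\le c\nu$ with $c$ small, the second bound in (A1) is at most $\sigma/2$. So $G=\bar U^*(L_0+H)\bar V=\Sigma+\bar U^*H\bar V$ is invertible, with $\|G^{-1}\|\le2/\sigma$. In particular $\operatorname{rank}(L_0+H)\ge r$.

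**Proof of b).** Let $E$ be a matrix of independent random signs, for which $\mathbb E\|E\|\le C\sqrt N$. For a bounded set $\mathcal K$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\mathcal K}|\ell-Q|\le4\,\mathbb E\sup_{H\in\mathcal K}|\langle E,H\rangle|.\tag{A2}$$

Each entry $\langle E,\Pi(e_ie_t^*)\rangle$ of $\Pi^*E$ is sub-Gaussian with variance proxy $C/N$. Hence $\mathbb E\|\Pi^*E\|_F\le C\sqrt N$ and $\mathbb E\|\Pi^*E\|_\infty\le C\sqrt{\log N/N}$. Using the split of $H$,

$$\mathbb E\sup_{Q(H)\le h}|\langle E,\Pi H\rangle|\le C\big(\sqrt{Nh}+h\sqrt{\log N/N}\big).\tag{A3}$$

For $N\le h\le c\nu$, let $\mathcal K_h=\{H:\operatorname{rank}(L_0+H)\le r,\ Q(H)\le h\}$. If $H\in\mathcal K_h$, then $L=L_0+H$ has rank $r$ and $L=L\bar VG^{-1}\bar U^*L$. Since $(I-\Pi_U)L_0=0$ and $L_0(I-\Pi_V)^*=0$,

$$H=\Pi H+AG^{-1}B^*,\qquad A=(I-\Pi_U)H\bar V,\quad B=(I-\Pi_V)H^*\bar U.\tag{A4}$$

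The split of $H$ gives $A=A_1+A_2$ with $\|A_1\|_F\le C\sqrt h$ and $\|A_2\|_1\le Ch/\sqrt N$, and likewise for $B$. Each entry of the $r\times r$ matrix $A^*EB$ is therefore bounded by

$$\|E\|\|A_1\|_F\|B_1\|_F+\sqrt T\|A_2\|_1\|B_1\|_F+\sqrt N\|A_1\|_F\|B_2\|_1+\|A_2\|_1\|B_2\|_1 .$$

It follows that $|\langle E,AG^{-1}B^*\rangle|\le C(\|E\|h+h^{3/2}+h^2/N)/\sigma$. The expectation of the right side is at most $Ch\sqrt{h/\nu}$. With (A2) and (A3), this gives

$$\mathbb E\sup_{\mathcal K_h}|\ell-Q|\le Ch\Big(\sqrt{N/h}+\sqrt{\log N/N}+\sqrt{h/\nu}\Big).\tag{A5}$$

Now let $H$ be as in the lemma. Choose $\varepsilon_N\to0$ with $Q(H)\le\varepsilon_N\nu$ w.p.a.1. If $h/2<Q(H)\le h$, then $\ell(H)\le0$ forces the supremum in (A5) to exceed $h/2$. Fix $M\ge1$, and apply Markov's inequality at each $h=2^jMN\le2\varepsilon_N\nu$ with $j\ge1$. There are $O(\log N)$ such values, so

$$P(Q(H)>MN)\le C\big(M^{-1/2}+N^{-1/2}\log^{3/2}N+\sqrt{\varepsilon_N}\big)+o(1).$$

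Thus $Q(H)=O_p(N)$. Using (A5) at $h=MN$ gives $\ell(H)=O_p(N)$. Finally $\|A\|_F$ and $\|B\|_F$ are $O_p(\sqrt N)$, so (A1) and (A4) give $\|H\|_F=O_p(\sqrt N+N/\sigma)=O_p(\sqrt N)$. $\square$

### Proof of Theorem 4

The bounds (A1)–(A3) use only Assumptions 1 and 2 a). Put $\tau=M\sqrt N$, $h=M^4N$ and $H^\perp=(I-UU^*)H(I-VV^*)$. Define

$$Q_\tau(H)=Q(H)+\tau\|H^\perp\|_*,\qquad\mathcal K=\{H:Q_\tau(H)\le h\}.$$

Below, $C$ does not depend on $M$.

We have $H-\Pi H=(I-\Pi_U)H^\perp(I-\Pi_V)^*$, so $\|H-\Pi H\|_*\le Ch/\tau$ on $\mathcal K$. By (A1), $\sup_{\mathcal K}\|H\|_F^2=O(N)$. By (A2) and (A3),

$$\mathbb E\sup_{\mathcal K}|\ell-Q|\le Ch(1/M+o(1)).$$

Changing $Z_{it}$ changes $\ell(H)$ by at most $2|H_{it}|$. The one-sided Efron–Stein inequality, applied at a maximizing $H$, bounds the variance of the supremum by $4\sup_{\mathcal K}\|H\|_F^2=o(h^2)$. The split of $H$ also gives, on $\mathcal K$,

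$$\tau|\langle UV^*,H\rangle|\le C\tau(\sqrt h+h\|UV^*\|_\infty)\le Ch(1/M+o(1)).$$

By the subgradient inequality for the nuclear norm,

$$\ell(H)+\tau(\|L_0+H\|_*-\|L_0\|_*)\ge Q_\tau(H)-|\ell(H)-Q(H)|-\tau|\langle UV^*,H\rangle| .$$

For large $M$, the right side is w.p.a.1 positive wherever $Q_\tau(H)=h$. The left side is convex, vanishes at $H=0$, and is minimized by $\hat L-L_0$. Hence $\hat L-L_0\in\mathcal K$ w.p.a.1. $\square$
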